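# SET MEMBERSHIP VALIDATION OF NONLINEAR REGRESSIONS AND THE ENTROPY OF THE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** A nonlinear regression with a bound $\gamma$ on the Euclidean norm of its gradient is to be validated against noisy output measurements. Since the noise also enters the regressors, the usual pairwise test is only necessary. This paper determines the validation surface for infinite bounded records. The models are $C^1$ with one output, the input is bounded and exactly known, and the number of lags and the weight on the input lags are left free. The gradient bound turns out to be worth exactly $\frac12\ln(1+\gamma^2)$ nats per sample. The surface is therefore $\gamma^*(\varepsilon)=\sqrt{\exp(2H(\varepsilon))-1}$, where $H(\varepsilon)$ is the information rate a causal simulator needs to reproduce the data with accuracy $\varepsilon$. For a fading memory system in white Gaussian noise of known power $\sigma^2$, the worst-case rms error of the unfalsified bounded trajectories is exactly $2\sigma\gamma/\sqrt{1+\gamma^2}$. For finite records and a fixed order $n$ with $\gamma\sqrt n\ge1$, the pairwise test is proved sufficient once $\varepsilon$ is enlarged by a constant factor and $\gamma$ by a factor subpolynomial in $\gamma\sqrt n$. It follows that prior assumptions can be false and yet be validated by every finite part of a record.

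**Keywords:** Set Membership Identification, Nonlinear Systems, Model Validation, Entropy.

## 1. INTRODUCTION

Let a discrete time system with input $u$ and output $y$ be described by the regression

$$y_{t+1}=f^o(\varphi_t),\qquad \varphi_t=[y_t\ \dots\ y_{t-n+1}\ \ u_t\ \dots\ u_{t-n+1}]^T$$

and let its output be observed through the measurements

$$z_t=y_t+e_t .$$

Milanese and Novara (2002) proposed to estimate $f^o$ from two pieces of prior information: a bound $\gamma$ on a weighted Euclidean norm of its gradient, and a bound $\varepsilon$ on the noise. Every guarantee of their method is conditional on these assumptions. The first question is therefore whether the data can have been produced under them. The smallest $\gamma$ for which they can is the validation surface $\gamma^*(\varepsilon)$, which is also the tool used to choose the two bounds.

When the regressors are exact, the question is settled by comparing the data in pairs. The later theory (Milanese and Novara 2004) keeps this structure by collecting all errors in one additive term. Additive disturbances are also the setting of the convergence results for Lipschitz interpolation (Huang *et al.* 2023) and for linearly parametrized systems (Brändle *et al.* 2026, Musavi *et al.* 2026). Output noise is different, because each error enters $n$ regressors and the corrected samples must form a single trajectory. The pairwise test of Milanese and Novara (2002) remains necessary, but it is not sufficient when the regressors are noisy (see Section 4). What the two assumptions actually say about the data appears not to have been determined.

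This paper answers the question for an infinite record, when neither the order nor the weight on the input lags is prescribed. Put

$$C(\gamma)\doteq\tfrac12\ln(1+\gamma^2).$$

We compare regressions with causal simulators that receive side information at a limited rate. Every bounded trajectory of a $C^1$ regression with gradient bound $\gamma$ can be uniformly approximated by such simulators at any rate above $C(\gamma)$. Conversely, whatever such simulators produce at a rate below $C(\gamma)$ can be uniformly approximated by trajectories of one smooth regression with gradient bound $\gamma$. The first statement holds at every order, while the second uses a large order. Validation is thus a data compression test, and no statistical assumption is needed for this conclusion. For fading memory systems in independent noise, the equivalence also gives the best achievable simulation fit and, in the Gaussian case, the exact size of the set of unfalsified trajectories.

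The first statement belongs to the tradition of entropy bounds through volume growth (Ruelle 1978), used in control for estimation and model detection at finite data rate (Liberzon and Mitra 2018, Matveev and Pogromsky 2019). Its determinant estimate is a time varying form of Landau's inequality for the Mahler measure, whose connection with entropy is surveyed in (Lind and Schmidt 2018). The main contribution is the converse with the same constant. Its proof uses the geometric amplification familiar from feedback coding (Schalkwijk and Kailath 1966, Elia 2004) and markers as in the embedding theorem of Krieger (1982), which does not control gradients.

On the statistical side, the closest work is (McGoff and Nobel 2020). They prove that trajectory fitting is consistent for model families of zero entropy and can fail for positive entropy, and they note that entropy alone does not in general determine how well a family tracks noise. For gradient bounded regressions we obtain exact formulas.

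## 2. PROBLEM FORMULATION

The input $u_0,u_1,\dots$ is known exactly and takes values in a compact set $U\subset\mathbb R$. Time series correspond to a one-point set $U$. The Euclidean norm is written $\|\cdot\|$ and the supremum over time $\|\cdot\|_\infty$. Two sequences are *within* $\eta$ if their distance in the latter norm is at most $\eta$.

Write a regressor of order $n$ as $\varphi=(p,v)$, with $p$ the lagged outputs and $v$ the lagged inputs. A *solution* of $f$ is a sequence with $y_{t+1}=f(\varphi_t)$ for all $t\ge n-1$. The initial values $y_0,\dots,y_{n-1}$ are free.

**Problem:** Given $u$ and a bounded record $z_0,z_1,\dots$, find the values $\varepsilon,\gamma>0$ for which the record can be generated under the following assumptions. ■

**Assumptions on $f^o$:** For some order $n$ and some weight $\nu>0$, $f^o$ belongs to

$$K(n,\nu,\gamma)\doteq\{f\in C^1(\mathbb R^{2n}):\ \|\nabla_pf\|^2+\nu\|\nabla_vf\|^2\le\gamma^2\}.$$

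**Assumptions on noise:** $\|e\|_\infty<\varepsilon$. ■

The union of these classes over $n$ and $\nu$ is denoted by $K(\gamma)$. The gradient bound says that $f$ is $\gamma$-Lipschitz for the Euclidean norm

$$\|(p,v)\|_\nu\doteq(\|p\|^2+\|v\|^2/\nu)^{1/2}.$$

**Definition 1.** *Feasible Systems Set and validation surface*

$$FSS(\varepsilon,\gamma)\doteq\{f\in K(\gamma):\ f\text{ has a solution }y\text{ with }\|z-y\|_\infty<\varepsilon\}.$$

The assumptions are validated if this set is not empty, and $\gamma^*(\varepsilon)$ is the infimum of the validated values of $\gamma$. ■

**Definition 2.** *Simulators and banks*

A simulator of length $T$ is a continuous map from $(u_0,\dots,u_{T-1})\in U^T$ to $(x_0,\dots,x_{T-1})\in\mathbb R^T$, such that $x_i$ depends only on $u_0,\dots,u_{i-1}$. A bank is a finite set $\mathcal D$ of simulators of the same length $T$. Its rate is $T^{-1}\ln|\mathcal D|$. An output of the bank is any sequence obtained by cutting the input into consecutive blocks of length $T$ and applying a freely chosen member of $\mathcal D$ to each block. ■

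**Definition 3.** *Entropy of the record*

$H(\varepsilon)$ is the infimum of the rates of the banks that have, for the recorded input, an output $x$ with $\|z-x\|_\infty<\varepsilon$. ■

Thus $H(\varepsilon)$ is the number of nats per sample needed to describe the measurements to a decoder that sees the past inputs. It is finite because $z$ is bounded, and it does not refer to any model class. It is a relative of the sequential covering numbers of (Rakhlin *et al.* 2015).

Two elementary properties of banks will be used.

**(P1)** A linear combination of outputs of two banks is an output of a bank whose rate is at most the sum of their rates. To see this, concatenate simulators up to a common length and combine them in pairs.

**(P2)** By the Weierstrass theorem, the simulators can be replaced by causal polynomial maps with rational coefficients. This changes the outputs arbitrarily little and does not increase the rate. There are countably many such *rational banks*.

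We also need a smooth version of the extension theorem of McShane (1934) and the coding bound of Gilbert (1952).

**Lemma 1.** Let $\Sigma$ be a finite union of disjoint compact sets $\Sigma_\alpha$ in a Euclidean space, and let $F:\Sigma\to\mathbb R$ be $g$-Lipschitz. Suppose that $F$ agrees on each $\Sigma_\alpha$ with a function $F_\alpha$ that is $C^\infty$ and $g$-Lipschitz on a neighborhood of $\Sigma_\alpha$. Then, for every $\gamma>g$, $F$ has a $\gamma$-Lipschitz $C^\infty$ extension to the whole space.

**Proof.** Fix $g<g'<\gamma$ and let $O_\alpha$ be the open $r$-neighborhood of $\Sigma_\alpha$, with $r$ small. For $w\in O_\alpha$ and $w'\in O_\beta$ with $\alpha\ne\beta$,

$$|F_\alpha(w)-F_\beta(w')|\le g\|w-w'\|+4gr,$$

and $\|w-w'\|$ is bounded away from zero. Hence, for $r$ small enough, the function equal to $F_\alpha$ on each $O_\alpha$ is $g'$-Lipschitz. By McShane's theorem it has a global $g'$-Lipschitz extension $\tilde F$.

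Let $\tilde F_\rho$ be a mollification of $\tilde F$ with radius $\rho$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $\Sigma$ and compactly supported in $\bigcup O_\alpha$. Then $\chi\tilde F+(1-\chi)\tilde F_\rho$ is smooth and extends $F$. Its gradient has norm at most $g'+g'\rho\sup\|\nabla\chi\|$, which is below $\gamma$ for small $\rho$. ■

**Lemma 2.** For integers $Q\ge2$, $m\ge1$ and $0<\rho<1$, there are at least $(Q^{1-\rho}/2)^m$ words in $\{0,\dots,Q-1\}^m$, any two of which differ in more than $\rho m$ places.

**Proof.** Select the words greedily. Each selection excludes at most $2^mQ^{\rho m}$ words. ■

## 3. PRIOR ASSUMPTIONS VALIDATION AND ERROR EVALUATION

The next two theorems establish the equivalence between regressions and banks.

**Theorem 3.** Let $f\in K(\gamma)$, $R>C(\gamma)$ and $Y,\eta>0$. There is a bank of rate at most $R$ such that, for every input, every solution of $f$ with $\|y\|_\infty\le Y$ is within $\eta$ of an output of the bank.

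**Proof.** Let $n$ be the order of $f$. For given inputs, let $\Psi_l(p)\in\mathbb R^{n+l}$ list an initial window $p$ and the next $l$ outputs. Let $J_l$ be its Jacobian with respect to $p$, and put $G_l=J_l^TJ_l$, so that $G_0=I$ and $G_l\succeq I$.

By the chain rule, $J_{l+1}$ is $J_l$ with one more row $b^TJ_l$, where $\|b\|\le\gamma$. Since $J_lG_l^{-1}J_l^T$ is an orthogonal projection,

$$\det G_{l+1}=\left(1+b^TJ_lG_l^{-1}J_l^Tb\right)\det G_l\le(1+\gamma^2)\det G_l .$$

Fix $L$ and take $w\in\mathbb R^n$ with $\|w\|\le1$. The ellipsoid

$$\{\omega:\ \|J_L(\omega-w)\|\le1/2\}\tag{1}$$

lies in the ball of radius $2$ and fills at least the fraction $\theta=4^{-n}(1+\gamma^2)^{-L/2}$ of its volume.

Ellipsoids in $\mathbb R^n$ form a class of finite Vapnik–Chervonenkis dimension. For such a class and a probability measure, the net theorem gives a set of at most $c\,\theta^{-1}\ln(2/\theta)$ points that meets every member of measure at least $\theta$, with $c$ depending only on that dimension (Haussler and Welzl 1987, Blumer *et al.* 1989). So a single finite set $\Omega$ meets all the ellipsoids (1), whatever $p$, $w$ and the inputs are. We fix $L$ so large that $L^{-1}\ln|\Omega|<R$.

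Since $f$ is $C^1$ and $U$ is compact, there is $\delta\in(0,\eta]$ such that

$$\|\Psi_L(p')-\Psi_L(p)-J_L(p)(p'-p)\|\le\|p'-p\|$$

for all inputs, all $p\in[-Y,Y]^n$ and all $p'$ with $\|p'-p\|\le\delta$.

Suppose that $\hat p$ is at distance at most $\delta$ from the true window $p$. Take $w=(p-\hat p)/\delta$, choose $\omega\in\Omega$ in the ellipsoid (1) for $J_L(p)$, and put $p'=\hat p+\delta\omega$. Both $p'-p$ and $J_L(p)(p'-p)$ have norm at most $\delta/2$. Therefore

$$\|\Psi_L(p')-\Psi_L(p)\|\le\delta .$$

The next $L$ outputs and the new window are again accurate to $\delta$, and the step can be repeated.

Now define simulators of length $n+kL$. The first $n$ outputs are a point of a fixed finite $\delta$-net of $[-Y,Y]^n$. The others are obtained by iterating $f$, adding a prescribed correction from $\delta\Omega$ to the internal window before each group of $L$ steps. These maps are continuous and causal, and their number is at most a constant times $|\Omega|^k$. For large $k$ they form the required bank. ■

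**Theorem 4.** Let a bank have rate $R<C(\gamma)$, and let $\eta>0$. There is a $C^\infty$ function $f\in K(\gamma)$ such that, for every input, every output of the bank is within $\eta$ of a bounded solution of $f$.

The idea is to add to the bank output a small signal whose digits contain all the future choices of simulator. Each choice passes through three stages. It is first amplified, at nearly the largest speed the gradient bound allows, until it reaches a small fixed amplitude. It is then spread by an error correcting code over so many samples that different choices become distant in the Euclidean norm. Only then is it used to select the output, which at that point requires only a small gradient.

**Proof.**

*Step 1: constants.* Put $a=\eta/3$. By (P2), changing the outputs by at most $a$, we may assume that the simulators are polynomial. Let $T_0$ be their length and $Y$ a bound on the absolute values of their outputs. Put $A=2Y+5a$, and let $G$ be the number of multiples of $a$ in $[-Y-2a,Y+2a]$.

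Choose $0<g<\gamma$ such that $R<\ln\mu$, where $\mu=\sqrt{1+g^2}$. Choose a multiple $L\ge3$ of $T_0$ so large that the integer $M=|\mathcal D|^{L/T_0}G^2$ satisfies

$$2M\le g\mu^{L-2}.\tag{2}$$

Put

$$Q=4M^2,\qquad \kappa=\frac1Q\min\left\{\frac a2,\frac{ga}{4M}\right\}.$$

Finally choose integers $B\ge L$ and $P\ge3$ with

$$g\kappa\sqrt{B/2}\ge A,\qquad ga\sqrt P/2\ge A,\tag{3}$$

and set $T=BL$ and $n=PT$.

In this proof time runs over all integers. *Frame* $j$ consists of the times $jL,\dots,jL+L-1$. *Epoch* $k$ consists of the times $kT,\dots,kT+T-1$, so it contains $B$ frames.

*Step 2: the main signal.* Some times are given a mark $m_t$. The multiples of $T$ have mark $2$, the other multiples of $L$ have mark $1$, and the times congruent to $1,\dots,L-1$ modulo $T$ have mark $0$. An epoch has $B+L-1\le2B$ marked times.

Form simulators of length $T$ by concatenating members of $\mathcal D$, and then overwriting the output at each marked time $t$ with a constant from

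$$a(m_t+3\mathbb Z)\cap[-Y-2a,Y+2a].$$

There are at most $|\mathcal D|^{T/T_0}G^{2B}=M^B$ of them. Index them, with repetitions if necessary, by the words $W\in\{0,\dots,M-1\}^B$.

Given an input and words $(W_k)_{k\in\mathbb Z}$, let $x$ be the sequence obtained by using simulator $W_k$ on epoch $k$. Every output of the polynomial bank is within $3a/2$ of such an $x$.

*Step 3: the small signal.* By Lemma 2 with $\rho=1/2$, the words $W$ can be given codewords in $\{0,\dots,Q-1\}^B$, any two of which differ in more than $B/2$ places. Assign to frame $j$ a digit $d_j$ and a symbol $c_j$ as follows: over the $B$ frames of epoch $k$, the $d_j$ spell $W_{k+2}$ and the $c_j$ spell the codeword of $W_{k+1}$. Put

$$\xi_j=\sum_{l\ge0}d_{j+l}(2M)^{-l-1}\in[0,\tfrac12),\qquad\text{so that}\quad \xi_j=2M\xi_{j-1}-d_{j-1}.$$

Define amplitudes by

$$\lambda_1=a\mu^{-(L-2)},\qquad \lambda_i=g(\lambda_1^2+\dots+\lambda_{i-1}^2)^{1/2},\quad 2\le i\le L-1 .$$

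Each step multiplies the sum of squares by $\mu^2$, so $\lambda_1^2+\dots+\lambda_{L-1}^2=a^2$. Set

$$s_{jL}=\kappa c_j,\qquad s_{jL+i}=\lambda_i\xi_j\quad(1\le i\le L-1),\qquad y=x+s .$$

Then $0\le s_t\le a/2$, and any two values of such sequences $y$ differ by at most $A$.

Let $\Delta$ denote the difference between the quantities generated by two sequences of words. The norm of $\Delta s$ over frame $j$ is at least $a|\Delta\xi_j|$. Moreover,

$$\Delta d_j\ne0\ \Rightarrow\ |\Delta\xi_j|\ge\frac1{4M},\qquad\text{and always}\quad|\Delta\xi_j|\le2M|\Delta\xi_{j-1}|.\tag{4}$$

The implication follows from $|\Delta\xi_{j+1}|<1/2$. The second statement is an equality if $\Delta d_{j-1}=0$. Otherwise its right side is at least $1/2$, by the implication.

*Step 4: the Lipschitz inequality.* Let $\Sigma$ be the set of regressors of order $n$ of all the sequences $y$ just constructed. Shifting by whole epochs, each of them is a regressor $\varphi_t$ with $t+1$ in epoch $0$. Its window then contains the epochs $-2$ and $-1$.

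Take two such regressors, $\varphi_t=(p,v)$ and $\varphi'_{t'}=(p',v')$. We claim that, for a constant $\Lambda$,

$$|y_{t+1}-y'_{t'+1}|\le g\|p-p'\|+\Lambda\|v-v'\|.\tag{5}$$

*Case a: $t\ne t'$.* There is a marked time $\tau$ such that $\tau+t'-t$ is marked and has a different mark. If $L$ divides $t'-t$, take $\tau=0$. Otherwise take $\tau\in\{1,\dots,L-1\}$ such that $L$ divides $\tau+t'-t$.

The first window contains $P$ times congruent to $\tau$ modulo $T$. At each of these lags the two main signals differ by a nonzero multiple of $a$, so the outputs differ by at least $a/2$. By (3), $g\|p-p'\|\ge A$, and (5) holds.

*Case b: $t=t'$ and $(W_{-1},W_0)\ne(W'_{-1},W'_0)$.* The codewords of these words appear in the epochs $-2$ and $-1$. So $|\Delta s|\ge\kappa$ at more than $B/2$ multiples of $L$ in the window. These times are marked, hence $\Delta x\in3a\mathbb Z$ there. As $|\Delta s|\le a/2$, it follows that $|\Delta y|\ge|\Delta s|$ at these times. By (3), again $g\|p-p'\|\ge A$.

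*Case c: $t=t'$ and $(W_{-1},W_0)=(W'_{-1},W'_0)$.* Let $\|\cdot\|_I$ be the Euclidean norm over the times $I=\{-T,\dots,t\}$, and write $t+1=jL+i$ with $0\le i<L$. We first show that

$$|\Delta s_{t+1}|\le g\|\Delta s\|_I .\tag{6}$$

For $i\ge2$, the definition of $\lambda_i$ shows that $|\Delta s_{t+1}|$ equals $g$ times the norm of $\Delta s$ over the times $jL+1,\dots,t$.

For $i=1$, (2) and (4) give

$$|\Delta s_{t+1}|\le2M\lambda_1|\Delta\xi_{j-1}|\le ga|\Delta\xi_{j-1}|,$$

and frame $j-1$ lies in $I$.

For $i=0$, the value $s_{t+1}$ depends only on $W_1$. If $W_1=W'_1$, there is nothing to prove. Otherwise some frame of epoch $-1$ carries different digits in the two sequences. Then (4) gives $\|\Delta s\|_I\ge a/(4M)$, while $|\Delta s_{t+1}|\le\kappa Q\le ga/(4M)$.

This proves (6), and hence

$$|\Delta y_{t+1}|\le g\|\Delta y\|_I+g\|\Delta x\|_I+|\Delta x_{t+1}| .$$

On $I\cup\{t+1\}$ the two main signals are given by the same polynomials, evaluated at $v$ and at $v'$. Only finitely many polynomials occur, so the last two terms are bounded by $\Lambda\|v-v'\|$. This completes the proof of (5). In particular, $F(\varphi_t)=y_{t+1}$ is a well defined function on $\Sigma$.

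*Step 5: smooth extension.* Label each regressor with $\alpha=(t,W_{-1},W_0,W_1,d_{j-1})$, where $j$ is the frame of $t+1$. There are finitely many labels. The set $\Sigma_\alpha$ of regressors with label $\alpha$ is compact, being a continuous image of a compact set of inputs and words in the product topology.

These sets are disjoint. Indeed, Cases a and b force $p\ne p'$, so two equal regressors fall under Case c. Their main signals, and hence their small signals, then agree on $I$. By (4), they have the same $W_1$ and $d_{j-1}$.

On $\Sigma_\alpha$ the value $s_{t+1}$ is constant if $i=0$. In the other cases,

$$s_{t+1}=\frac{2M\lambda_1}{a^2}\sum_{l=1}^{L-1}\lambda_ls_{(j-1)L+l}-\lambda_1d_{j-1}\quad(i=1),$$

$$s_{t+1}=\lambda_i\,\frac{\sum_{l=1}^{i-1}\lambda_ls_{jL+l}}{\sum_{l=1}^{i-1}\lambda_l^2}\quad(i\ge2).$$

In both formulas the coefficient vector has norm at most $g$. Substituting $s=y-x$ gives

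$$F(p,v)=b_\alpha^Tp+h_\alpha(v)\quad\text{on }\Sigma_\alpha,$$

with $\|b_\alpha\|\le g$ and $h_\alpha$ a polynomial. Increase $\Lambda$ so that every $h_\alpha$ is $\Lambda$-Lipschitz on an open ball containing $U^n$. By the Cauchy–Schwarz inequality, $F$ and these local expressions are $\sqrt{g^2+\nu\Lambda^2}$-Lipschitz for $\|\cdot\|_\nu$. Choose $\nu>0$ so that this constant is below $\gamma$. Lemma 1 then extends $F$ to a smooth $f\in K(n,\nu,\gamma)$.

Every sequence $y$ of Step 3 is a bounded solution of $f$. Given an input and an output of the original bank, choose the corresponding words, and extend the input and the words arbitrarily to negative times. For $t\ge0$, the resulting $y$ differs from the given output by at most $a+3a/2+a/2=\eta$. ■

The validation problem can now be solved.

**Theorem 5.** For every input with values in $U$, every bounded record and all $\varepsilon,\gamma>0$:

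i) If $FSS(\varepsilon,\gamma)\ne\emptyset$, then $H(\varepsilon)\le\frac12\ln(1+\gamma^2)$.

ii) If $H(\varepsilon)<\frac12\ln(1+\gamma^2)$, then $FSS(\varepsilon,\gamma)$ contains a $C^\infty$ function.

Consequently,

$$\gamma^*(\varepsilon)=\sqrt{\exp(2H(\varepsilon))-1}.$$

**Proof.**

i) Let $y$ be a solution with $\|z-y\|_\infty<\varepsilon$. It is bounded. Theorem 3 with $\eta<\varepsilon-\|z-y\|_\infty$ gives $H(\varepsilon)\le R$ for every $R>C(\gamma)$.

ii) Take a bank of rate below $C(\gamma)$ having an output $x$ with $\|z-x\|_\infty<\varepsilon$. Apply Theorem 4 with $\eta<\varepsilon-\|z-x\|_\infty$.

The formula follows because $C$ is continuous and increasing, with $C(0)=0$. ■

Condition i) does not involve the order. A record that violates it therefore cannot be explained by adding lags or by changing the input weight.

We next ask how far an unfalsified trajectory can be from the true one. Let the input be a fixed sequence, and let $z=y^o+e$. Assume that the true system has *fading memory* (Boyd and Chua 1985), that is,

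$$y^o_t=\Phi(u_{t-1},u_{t-2},\dots)$$

with $\Phi$ continuous on $U^{\mathbb N}$ in the product topology. The inputs before time $0$ are fixed arbitrarily. Such a system has the following property.

**(P3)** For every $\eta>0$, $y^o$ is within $\eta$ of an output of a bank of rate below $\eta$.

Indeed, by uniform continuity, $\Phi$ is uniformly approximated by a continuous function of the last $\tau$ inputs. In a long block, only the first $\tau$ outputs then have to be chosen from a finite grid.

Write $\|x\|_N^2=N^{-1}\sum_{t<N}x_t^2$ and $\|x\|_{\rm rms}=\limsup_N\|x\|_N$. Let $S(\gamma)$ be the set of bounded solutions of systems in $K(\gamma)$ for the given input.

For i.i.d. noise, let $D(R)$ be its distortion–rate function for squared error. We use the following classical facts (Berger 1971).

- $D$ is nonincreasing, and continuous for $R>0$. For Gaussian noise, $D(R)=\sigma^2\exp(-2R)$.
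- A codebook of at most $\exp(RT)$ vectors quantizes $T$ noise samples with mean squared error at least $D(R)$ per sample.
- For $R,\delta>0$ and some $T$, a codebook of fewer than $\exp(RT)$ vectors achieves at most $D(R)+\delta$ per sample.

**Theorem 6.** Let the true system have fading memory, and let the noise be i.i.d. with finite fourth moment, not necessarily bounded. For each $\gamma>0$, with probability one:

i) The best simulation fit is

$$\inf_{y\in S(\gamma)}\|z-y\|_{\rm rms}^2=D(C(\gamma)).$$

ii) If the noise is Gaussian with mean zero and variance $\sigma^2>0$, this value is $\sigma^2/(1+\gamma^2)$, and

$$\sup\{\|y-y^o\|_{\rm rms}:\ y\in S(\gamma),\ \|z-y\|_{\rm rms}\le\sigma\}=\frac{2\sigma\gamma}{\sqrt{1+\gamma^2}}.$$

**Proof.** Write $C=C(\gamma)$.

i) Fix a rational bank of length $T$ and rate $R$. On each block, its outputs minus $y^o$ form a deterministic codebook for the noise. The smallest squared errors on the successive blocks are therefore independent, with means at least $TD(R)$ and bounded variances. By the strong law, almost surely every output $x$ of this bank satisfies $\liminf_N\|z-x\|_N^2\ge D(R)$. This holds simultaneously for all rational banks.

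Let $y\in S(\gamma)$ and $c\in\mathbb R$. By Theorem 3 and (P1)–(P3), for every $\delta>0$ the sequence $y^o+c(y-y^o)$ is within $\delta$ of an output of a rational bank of rate at most $C+\delta$. Letting $\delta\to0$, we obtain almost surely

$$\liminf_N\|e-c(y-y^o)\|_N^2\ge D(C)\qquad\text{for all }y\in S(\gamma),\ c\in\mathbb R.\tag{7}$$

The choice $c=1$ gives the lower bound.

For the upper bound, take a codebook of rate below $C$ and distortion at most $D(C)+\delta$. Let $\hat e$ consist of the codewords nearest to the successive noise blocks. By the strong law,

$$\lim_N\|e-\hat e\|_N^2\le D(C)+\delta .\tag{8}$$

The sequence $\hat e$ is an output of a bank of constant simulators. By (P1), (P3) and Theorem 4, each sequence $y^o+c\hat e$ is a uniform limit of elements of $S(\gamma)$. Take $c=1$ and let $\delta\to0$ along a sequence.

ii) Put $\beta=\gamma/\sqrt{1+\gamma^2}$, so that $D(C)=\sigma^2(1-\beta^2)$. Almost surely $\|e\|_N\to\sigma$.

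Let $y\in S(\gamma)$ satisfy $\|z-y\|_{\rm rms}\le\sigma$, and suppose that $V=\|y-y^o\|_{\rm rms}>0$. Choose a subsequence along which $\|y-y^o\|_N\to V$ and $N^{-1}\sum_{t<N}e_t(y_t-y^o_t)$ has a limit $r$. The constraint gives $V^2\le2r$. Inequality (7) with $c=r/V^2$ gives $r\le\sigma\beta V$. Hence $V\le2\sigma\beta$.

Conversely, take $\hat e$ as above, with $\delta<\sigma^2\beta^2$. By the strong law, the limits $V=\lim\|\hat e\|_N$ and $r=\lim N^{-1}\sum_{t<N}e_t\hat e_t$ exist. By (8), $2r-V^2\ge\sigma^2\beta^2-\delta>0$. Thus $r$ and $V$ are positive, and

$$r^2/V^2\ge2r-V^2\ge\sigma^2\beta^2-\delta .$$

For $0<c<2r/V^2$ we have $\|e-c\hat e\|_{\rm rms}<\sigma$. The elements of $S(\gamma)$ close enough to $y^o+c\hat e$ therefore satisfy the constraint. So the supremum is at least $2r/V\ge2\sqrt{\sigma^2\beta^2-\delta}$, and we let $\delta\to0$. ■

Thus, when the order is free, the set of unfalsified trajectories does not collapse for any $\gamma>0$. This is so even with infinite data, a fading memory system and an exact value of the noise power. The same formula is an upper bound at every fixed order.

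## 4. FINITE RECORDS

Now fix $n$ and $\nu$, and consider a finite record $z_0,\dots,z_N$. Let $w_t$ be the regressor formed with $z$ in place of $y$. With exact inputs and output errors at most $\varepsilon$, the pairwise test of Milanese and Novara (2002) reads

$$|z_{t+1}-z_{t'+1}|\le2\varepsilon+\gamma\left(\|w_t-w_{t'}\|_\nu+2\varepsilon\sqrt n\right),\qquad n-1\le t,t'<N .\tag{9}$$

It is necessary by the triangle inequality.

Theorem 2 of that paper also states that the strict form of the test is sufficient. This fails with noisy regressors, even when their errors may be chosen independently of each other. Take a scalar regressor with error bound $1$, exact function values, $\gamma=1$, and the four data $(w,z)\in\{0,1\}\times\{0,1.9\}$. The strict test is passed, since $1.9<2$. A feasible function must take both values on $[-1,1]$, so it takes one of them in $[0.9,1]$. It must also take both on $[0,2]$, one in $[0,0.1]$ and the other in $[1.9,2]$. It would then vary by $1.9$ over a distance of at most $1.1$, which is impossible.

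The test is nevertheless sufficient after an enlargement of the bounds that does not depend on $N$.

**Theorem 7.** Suppose that $\Gamma\doteq\gamma\sqrt n\ge1$, and put $h=\lceil\sqrt{\log_2(12\Gamma)}\rceil$. If (9) holds, then some $C^\infty$ function in $K(n,\nu,2^{7h+12}\gamma)$ has a solution with $|z_t-y_t|<6\varepsilon$ for $0\le t\le N$.

**Proof.** Let $m$ be the largest number of the form $2^k-1$ with $2m-1\le n$. Then $n\le4m$. There is a binary sequence $\pi$ of period $m$ that differs from each of its nontrivial shifts in more than $m/2$ places per period, namely a maximal length shift register sequence (Golomb 1967).

Put $q=2^h$, $Q=4q$, $\beta=2Q$ and $\rho=1/(h+2)$. By Lemma 2, there is a map $c$ from $\{0,\dots,q-1\}^m$ to $\{0,\dots,Q-1\}^m$ such that the images of distinct words differ in more than $\rho m$ places.

Let $x_t$ be a multiple of $6\varepsilon$ nearest to $z_t$, with $x_t=0$ for $t>N$. Let $r_t\in\{0,\dots,q^h-1\}$ be the residue of $x_t/(6\varepsilon)$ modulo $q^h$. Note that $q^h\ge12\Gamma$. Write $r_t$ in base $q$ with digits numbered $0,\dots,h-1$, the most significant first.

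Block $j$ consists of the times $jm,\dots,jm+m-1$. Let $V_{jh+l}$ be the word formed by digit $l$ of $r_t$ as $t$ runs over block $j$. Define $s$ on block $j$ as the vector

$$\sum_{l\ge0}\beta^{-l-1}c(V_{(j+1)h+l})\in[0,\tfrac12)^m,$$

and put $y=x+\varepsilon(2\pi+s)$. Then $|z_t-y_t|<6\varepsilon$ for $t\le N$. The differences between any two times satisfy

$$|\Delta y|\ge\max\{|\Delta x|/2,\ \varepsilon|\Delta\pi|,\ \varepsilon|\Delta s|\}.\tag{10}$$

Take $n-1\le t,t'<N$. Let $d=\|\varphi_t-\varphi_{t'}\|_\nu$, and let $\Delta_+$ denote differences between the times $t+1$ and $t'+1$. By (10), $\|w_t-w_{t'}\|_\nu\le2d+6\varepsilon\sqrt n$. So (9) and the definition of $y$ give

$$|\Delta_+x|\le16\Gamma\varepsilon+2\gamma d,\qquad|\Delta_+y|\le|\Delta_+x|+3\varepsilon .\tag{11}$$

If $t\not\equiv t'$ modulo $m$, then (10) and the property of $\pi$ give $d\ge\varepsilon\sqrt{n/8}$. By (11), $|\Delta_+y|\le56\gamma d$.

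If $|\Delta_+x|\ge32\Gamma\varepsilon$, then (11) gives $|\Delta_+x|\le4\gamma d$ and $|\Delta_+y|\le6\gamma d$.

In the remaining case, $t+1$ and $t'+1$ have the same position in their blocks $j$ and $j'$. Also $|\Delta_+x|/(6\varepsilon)<q^h/2$, which implies $|\Delta_+x|\le6\varepsilon|\Delta_+r|$. Let $l\ge0$ be the first index with $V_{jh+l}\ne V_{j'h+l}$. If there is none, $\Delta_+y=0$. Otherwise both $|\Delta_+r|$ and $|\Delta_+s|$ are at most $\beta^{h-l}$, so

$$|\Delta_+y|\le7\varepsilon\beta^{h-l}.$$

Since $n\ge2m-1$, the two windows contain the blocks $j-1$ and $j'-1$, at the same lags. On these blocks the values of $s$ differ by at least $\beta^{-l-1}/2$ in more than $\rho m$ places. Hence

$$d\ge\tfrac14\varepsilon\beta^{-l-1}\sqrt{\rho n}.$$

From $h^2\le\log_2(12\Gamma)+2h$ we get $\beta^{h+1}=2^{h^2+4h+3}\le96\cdot2^{6h}\Gamma$. As $\rho^{-1/2}\le2^h$, it follows that

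$$|\Delta_+y|\le28\beta^{h+1}(\rho n)^{-1/2}d\le2688\cdot2^{7h}\gamma d .$$

The map $\varphi_t\mapsto y_{t+1}$ is therefore well defined on a finite set, with Lipschitz constant below $2^{7h+12}\gamma$. Lemma 1, applied to one-point sets $\Sigma_\alpha$, completes the proof. ■

Theorems 5 and 7 together show a limit of what validation can achieve. Let $\|z\|_\infty\le Y$ and $\varepsilon\le Y$. With $\varepsilon/6$ in place of $\varepsilon$ and $\Gamma=6Y/\varepsilon$, the test (9) holds trivially. So *every* finite part of *every* such record is reproduced, with error below $\varepsilon$, by a model of order $n$ with gradient bound $c/\sqrt n$, where $c$ depends only on $Y/\varepsilon$. Now let $H(\varepsilon)>0$, choose $0<\gamma<\gamma^*(\varepsilon)$, and fix $n\ge(c/\gamma)^2$. Then the assumptions are false for the record, and yet each finite part of it validates them at that order.

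The reason is that the gradients of the finite-record models are not equicontinuous. If they had a common modulus of continuity, and the errors stayed below some $\varepsilon'<\varepsilon$, the Arzelà–Ascoli theorem would give an element of $FSS(\varepsilon,\gamma)$. So, for fixed $n$ and $\nu$, a prior bound on the second derivatives makes every $\gamma<\gamma^*(\varepsilon)$ refutable from finitely many data, at any noise level $\varepsilon'<\varepsilon$.

## 5. EXAMPLE

Consider any fading memory system with a fixed input, and i.i.d. noise whose support is $[-\varepsilon^o,\varepsilon^o]$. Fix $\varepsilon>0$ and put $k=\lfloor\varepsilon^o/\varepsilon\rfloor+1$. We show that, with probability one,

$$H(\varepsilon)=\ln k,\qquad\gamma^*(\varepsilon)=\sqrt{k^2-1}.$$

*Upper bound.* A uniform quantizer with $k$ levels reproduces the noise with error $\varepsilon^o/k<\varepsilon$. By (P1) and (P3), $H(\varepsilon)\le\ln k$.

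*Lower bound.* The support contains $k$ points at mutual distance at least $2\varepsilon$. Fix a rational number $\varepsilon'\in(0,\varepsilon)$ and a rational bank of length $T$ with fewer than $k^T$ simulators. Surround each of the $k^T$ vectors formed with those points by a cube of half-side $(\varepsilon-\varepsilon')/2$.

Points of different cubes are more than $2\varepsilon'$ apart in the maximum norm. So, on any block, the output of one simulator minus $y^o$ comes within $\varepsilon'$ of at most one cube, and some cube is missed by all the simulators. The noise falls in that cube with a probability bounded below by a positive constant, uniformly over the blocks. By independence, this almost surely happens on some block. There are countably many choices of $\varepsilon'$ and of the bank, so (P2) gives $H(\varepsilon)\ge\ln k$.

The value of $\gamma^*(\varepsilon)$ now follows from Theorem 5. The first steps of the surface are listed in Table 1.

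| $\varepsilon/\varepsilon^o$ | $(1,\infty)$ | $(1/2,1]$ | $(1/3,1/2]$ | $(1/4,1/3]$ |
|---|---|---|---|---|
| $H(\varepsilon)$ | $0$ | $\ln2$ | $\ln3$ | $\ln4$ |
| $\gamma^*(\varepsilon)$ | $0$ | $\sqrt3$ | $\sqrt8$ | $\sqrt{15}$ |

Table 1. Validation surface of a fading memory system.

This staircase is the same for all fading memory systems and all noise laws with the given support. Its last jump locates the true noise bound, but it carries no information on the gradient of the true system. For comparison, when $y^o=0$ and $\varepsilon<\varepsilon^o$, the test (9) accepts every $\gamma\ge(\varepsilon^o/\varepsilon-1)/\sqrt n$, a threshold that tends to zero with the order.

## 6. CONCLUSIONS

For $C^1$ regressions with free order and free input weight, a Euclidean gradient bound $\gamma$ amounts to a budget of $\frac12\ln(1+\gamma^2)$ nats per sample. This determines the validation surface of every bounded infinite record under output noise. For fading memory systems in i.i.d. noise it also determines the best simulation fit and, in the Gaussian case, the worst-case error of the unfalsified trajectories. Finite records obey a different law, which for $\gamma\sqrt n\ge1$ is described by the pairwise test up to the factors in Theorem 7.

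The order used in Theorem 4 is very large and has not been optimized. The exact surface at a prescribed order remains open, as does the borderline case $H(\varepsilon)=C(\gamma)$.
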